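# VERIFYING TRANSFERRED DISCOVERIES IN SPARSE PARTIAL LINEAR MODELS: THE MINIMAX SIGNAL STRENGTH UNDER DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Source domains propose $s$ discoveries for a high-dimensional partial linear model, and a target domain with $n_0$ observations must test them under differential privacy. The false discovery rate must stay below $q$ even if the sources are wrong. We determine how weak the effects can be for the discoveries to be made when the sources are approximately right. If the reported effects are accurate up to a relative error $\rho$, the threshold for full power is

$$\frac{1}{\sqrt{n_0}\,s^{1/(4k)}}+\frac{1}{\sqrt{n_0}\,(sn_0\epsilon^2)^{1/(4k)}}+\frac{1}{\sqrt s\,n_0\epsilon},\qquad k=\left\lceil\frac{\operatorname{arccosh}(q^{-1/2})}{\operatorname{arccosh}(1/\rho)}\right\rceil .$$

The upper and lower bounds agree up to a polylogarithmic factor in the privacy parameter $\epsilon$. The threshold is smaller by a power of $s$ than the standard error of a single target coefficient, a range in which e-Benjamini–Hochberg procedures have only trivial power. Privacy acts by replacing $s$ with $s\min\{1,n_0\epsilon^2\}$. We also find the exact limiting power below the threshold.

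*Key words and phrases:* Transfer learning, partial linear model, differential privacy, false discovery rate, minimax power, Christoffel function.

## 1. Introduction

The partial linear model (PLM) of Engle et al. (1986) is

$$Y=X^\top\beta+g(W)+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^p$ contains the predictors of interest, $W$ is a control variable, and $g$ is unknown. When $p$ is large, a basic task is to list the nonzero entries of $\beta$ while controlling the false discovery rate (FDR). Debiased estimators supply a statistic for each entry, with standard error of order $n_0^{-1/2}$ from $n_0$ observations (Zhu et al., 2019).

Related source samples can greatly improve the estimation of $\beta$ (Li et al., 2022; Tian and Feng, 2023). Testing is more delicate, because a coefficient that is active in a source may vanish in the target. Li et al. (2023) use the sources in an initial estimator and debias on the target. The STAIR procedure (2026) selects informative sources separately for each hypothesis. Meng and Li (2026) study the limits of honest inference with heterogeneous sources.

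Differential privacy (DP) adds a further constraint. Private FDR control was developed by Dwork et al. (2021) and, for regression, by Cai et al. (2026). Private e-values are studied by Csillag and Mesquita (2025) and Kuang et al. (2026). Gu and Cai (2026) determine the signal strength needed for private support recovery from one sample.

Zhu et al. (2026) combine these themes for the PLM under source-target-wise differential privacy (STDP). A transfer estimator proposes a candidate list, the target computes a private e-value for each candidate, and the e-BH procedure of Wang and Ramdas (2022) is applied. They note that transfer does not shorten their confidence intervals to first order, and they leave the power of their test open.

This division of labor raises a question. *If the sources propose the list and the target only has to verify it, must the effects still exceed the target's standard error?* We show that they need not, even when the sources are not trusted. Our contributions are as follows.

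- We construct an STDP procedure that verifies the list as a whole. It controls the FDR asymptotically for arbitrary sources and does not use the level of transferability. Its power tends to one for effects that are too weak to be tested individually.
- We prove a matching lower bound over all STDP procedures. For every order of moment used in verification, privacy replaces the length $s$ of the list by $s\min\{1,n_0\epsilon^2\}$. It is therefore free until $\epsilon$ reaches about $n_0^{-1/2}$.
- We compute the limiting minimax power. It is a step function of the signal strength, and the exponent of the full-power threshold depends on the FDR level.

Two earlier results are closest to ours. Without privacy or sources, Brennan et al. (2020) show that the non-null fraction of a two-point Gaussian mixture can be conservatively estimated from $s$ statistics at standardized effect size $s^{-1/4}$. Narayanan (2022), following Canonne et al. (2020), finds the rate for private testing of a Gaussian mean. Our threshold for $k=1$ agrees with both. To our knowledge, the multiple testing result and the private rates for $k\ge2$ are new. The general idea that verifying can be cheaper than learning appears in Goldwasser et al. (2021).

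NOTATION: We write $[p]=\{1,\ldots,p\}$, $\mathbb I(\cdot)$ for the indicator, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The relation $x\ll y$ means $x/y\to0$. The Chebyshev polynomial of degree $k$ is $T_k$, and $\lambda=\log n_0$. Constants $C$ may change between lines and depend only on quantities that are held fixed.

Section 2 states the problem and the method. Section 3 gives the theory, Section 4 evaluates the formulas, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2. Background and Method

### 2.1 Problem Setup

The target dataset $\mathcal D_0$ consists of $n_0$ independent copies of $(X,W,Y)$ from (1.1), with $\mathbb E(\varepsilon\mid X,W)=0$. Put

$$f(W)=\mathbb E(X\mid W),\qquad \tilde X=X-f(W),\qquad \Theta=\{\mathbb E(\tilde X\tilde X^\top)\}^{-1}.$$

Fix $L_0\ge3$. Let $\mathcal P$ be the class of such laws with $\|Y\|_{\psi_2}\le L_0$ and $\|v^\top\Theta\tilde X\|_{\psi_2}\le L_0$ for all unit vectors $v$. No smoothness of $g$ is required. The class contains the *Gaussian submodel*, in which $X\sim \mathrm N(0,\mathbf I)$, $W$ and $\varepsilon\sim\mathrm N(0,1)$ are independent, $W$ has a fixed law, $g=0$, and $\|\beta\|_2\le1$.

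The source datasets $\mathcal D_1,\ldots,\mathcal D_K$ are independent of $\mathcal D_0$ and otherwise arbitrary.

**Definition 1.** (Zhu et al. (2026)) An algorithm $\mathcal M$ is $(\epsilon,\delta)$-STDP if

$$\mathbb P\{\mathcal M(\mathcal D)\in E\}\le e^\epsilon\,\mathbb P\{\mathcal M(\mathcal D')\in E\}+\delta$$

for every event $E$, whenever $\mathcal D$ and $\mathcal D'$ differ in one observation of one of $\mathcal D_0,\ldots,\mathcal D_K$.

The sources produce a *report* $b\in\mathbb R^p$ by any $(\epsilon,\delta)$-DP method, for example a private sparse regression. We condition on the sources and treat $b$ as fixed. Its support $S$ is the candidate list. Let $\mathcal B(s,a)$ be the set of reports with $|S|=s$ and $\min_{j\in S}|b_j|\ge a$. Both $s$ and $a$ can be read from the report.

Let $\mathcal J_1=\{j:\beta_j\ne0\}$. For a rejection set $\hat{\mathcal J}\subset[p]$, define

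$$\mathrm{FDR}=\mathbb E\frac{|\hat{\mathcal J}\setminus\mathcal J_1|}{|\hat{\mathcal J}|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\hat{\mathcal J}\cap\mathcal J_1|}{|\mathcal J_1|\vee 1}.$$

**Definition 2.** A sequence of procedures is *honest* at level $q\in(0,1)$ if

$$\limsup\ \sup_{b\in\mathcal B(s,a)}\ \sup_{P\in\mathcal P}\ \mathrm{FDR}\le q .$$

Honesty assumes no relation between $b$ and $\beta$. Power is required only when they are close. For $0<\rho<1$, we consider two classes of pairs $(b,P)\in\mathcal B(s,a)\times\mathcal P$:

$$\mathcal T_2:\quad \mathcal J_1\subset S,\quad \|\beta-b\|_2\le h:=\rho a\sqrt s;\qquad\qquad \mathcal T_\infty:\quad |\beta_j-b_j|\le\rho|b_j|\ \text{ for all }j .$$

The first uses the $\ell_2$ transferability level $h$ of Zhu et al. (2026). The second says that each effect transfers up to a relative error.

### 2.2 Scores and Moments

Set aside half of the target data for pilot estimators $\hat\beta,\hat g,\hat f,\hat\Theta$, computed by any $(\epsilon,\delta)$-DP method. Each remaining observation has the usual debiased score

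$$\xi_i=\hat\beta+\hat\Theta\{X_i-\hat f(W_i)\}\{Y_i-X_i^\top\hat\beta-\hat g(W_i)\}. \tag{2.1}$$

If $f$ and $\Theta$ are known, no pilot is needed. We then take $\xi_i=\Theta\tilde X_iY_i$, which has mean $\beta$ whatever $g$ is.

Let $\pi$ be the empirical distribution of the ratios $x_j=\beta_j/b_j$, $j\in S$. The false discovery proportion of $S$ is $\pi(\{0\})$. It is at most

$$\Lambda_k(\pi)=\inf\Big\{\int Q^2\,d\pi:\ \deg Q\le k,\ Q(0)=1\Big\}, \tag{2.2}$$

the Christoffel function of $\pi$ at zero (Akhiezer, 1965). This bound depends on only $2k$ moments of $\pi$. Each moment averages over the list, so it can be estimable when no single $x_j$ is.

We use a regularized version. Writing $Q(x)=\sum_{u=0}^kc_ux^u$, put

$$\Lambda_{k,\eta}(\pi)=\inf_{c_0=1}\int\Big\{Q(x)^2+2\eta\sum_{u=0}^kc_u^2(1+x^{2u})\Big\}d\pi(x).$$

### 2.3 Private Verification Method

A moment of high order is sensitive to a few observations, because their influence can be concentrated on one coordinate. We therefore divide the *coordinates* into groups and cap the contribution of each group. Every group uses all the scores.

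---

**Algorithm 1** Private Verification of a Transferred List

**INPUT:** Report $b$, target data, level $q$, privacy parameter $\epsilon$, degree $k\ge1$, tolerance $\eta\in(0,1/4)$.

1. Set $n=\lfloor n_0/(4k)\rfloor$, $t=\lceil1/(\eta\epsilon)\rceil$ and $M=\min\{s,\lceil\lambda^{4k}t^2/n\rceil\}$. Form $2k$ disjoint folds of $n$ scores. Partition $S$ into groups $S_1,\ldots,S_M$ whose sizes differ by at most one.

2. A *trimming* $J=(J_1,\ldots,J_{2k})$ keeps $n-t$ observations $J_u$ of each fold $u$. Let $\bar\xi^{(u)}$ be the average score over $J_u$. For each trimming and each group $\gamma$, set $\hat m_0=1$ and
$$\hat m_l=\frac1{|S_\gamma|}\sum_{j\in S_\gamma}\prod_{u=1}^l\frac{\bar\xi^{(u)}_j}{b_j}\quad(l\in[2k]),\qquad G=(\hat m_{u+u'})_{u,u'=0}^k+\eta\operatorname{diag}(1+\hat m_{2u})_{u=0}^k .$$

3. Put $\hat\Lambda_\gamma=\min\{1,1/(G^{-1})_{00}\}$ if $G$ is positive definite, and $\hat\Lambda_\gamma=1$ otherwise. Define
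$$\hat\Lambda(J)=\sum_{\gamma=1}^M\frac{|S_\gamma|}{s}\hat\Lambda_\gamma,\qquad \phi_J(\xi)=\min\Big\{1,\frac q{\hat\Lambda(J)+\eta}\Big\}.$$

4. Let $d_H(\xi,\xi')$ count the observations at which two arrays of scores differ. Compute
$$\phi^*(\xi)=\sup_{\xi'}\Big\{\min_J\phi_J(\xi')-\frac{d_H(\xi,\xi')}t\Big\}.$$

**OUTPUT:** $\hat{\mathcal J}=S$ with probability $\eta+(1-2\eta)\phi^*(\xi)$, and $\hat{\mathcal J}=\emptyset$ otherwise.

---

Step 4 is a Lipschitz extension, a device used for privacy by Kasiviswanathan et al. (2013) and for private testing by Canonne et al. (2020) and Narayanan (2022). The function $\phi^*$ is semialgebraic and hence measurable. The folds affect the output through a single bit, so there is no composition over candidates.

## 3. Theoretical Results

Define the *effective length* of the list and the associated thresholds by

$$s_\epsilon=s\min\{1,n_0\epsilon^2\},\qquad a_k(\epsilon)=\frac{s_\epsilon^{-1/(4k)}+s_\epsilon^{-1/2}}{\sqrt{n_0}},\quad k\ge1. \tag{3.1}$$

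Up to constants, $a_k(\epsilon)$ is the expression in the abstract.

### 3.1 Validity and Power

**Assumption 1.** The numbers $q,\rho,k$ are fixed, $s\to\infty$, $s\le n_0$, and $0\le\delta\le\epsilon\le1$. The product $n_0\epsilon$ grows faster than every power of $\log n_0$. The dimension $p\ge s$ is arbitrary.

**Assumption 2.** There are a constant $L$ and a sequence $\upsilon\to0$ such that the following holds with probability $1-o(1)$ over the pilots, uniformly over the laws considered. Given the pilots, the mean $\theta=\mathbb E\xi_i$ satisfies $\|\theta-\beta\|_\infty\le\upsilon a$, and $\mathbb E\exp\{|v^\top(\xi_i-\theta)|/L\}\le2$ for all unit vectors $v$.

When $f$ and $\Theta$ are known, Assumption 2 holds on all of $\mathcal P$ with $\upsilon=0$, since a product of sub-Gaussian variables is sub-exponential. In general, $\mathbb E(\tilde X\mid W)=0$ gives

$$\theta-\beta=(\Theta-\hat\Theta)\Theta^{-1}(\hat\beta-\beta)+\hat\Theta\,\mathbb E\big[(f-\hat f)(W)\{f^\top(\beta-\hat\beta)+g-\hat g\}(W)\big].$$

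This is the usual second-order remainder of debiasing. Assumption 2 asks that it be $o(a)$, in place of the usual $o(n_0^{-1/2})$.

**Theorem 1.** (i) Algorithm 1 is $(\epsilon,\delta)$-STDP.

(ii) Suppose that Assumptions 1 and 2 hold, that $\eta$ is fixed, and that $a\gg a_k(\epsilon/\lambda^{2k})$. Then, uniformly over $b\in\mathcal B(s,a)$ and over the laws in Assumption 2,

$$\mathrm{FDR}\le q+\eta+o(1),\qquad \mathbb P(\hat{\mathcal J}=S)\ge\min\Big\{1,\frac q{\Lambda_{k,\eta}(\pi)+2\eta}\Big\}-\eta-o(1).$$

Step 4 is not computationally practical. For fixed $\epsilon$, it can be replaced by the subsample-and-aggregate scheme of Nissim et al. (2007).

**Corollary 1.** *Let $\epsilon$ be fixed. Split $\mathcal D_0$ into $t$ blocks of equal size. In each block, fit the pilots on one half, without privacy. Compute $\phi_J$ on the other half, with $M=1$ and with no observation removed. Let $\phi^*$ be the average of the $t$ values. If Assumption 1 holds, Assumption 2 holds in each block, and $a\gg n_0^{-1/2}s^{-1/(4k)}$, then the conclusions of Theorem 1 hold.*

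This version takes $O(n_0s)$ operations once the scores are available. It replaces $n_0$ by about $n_0\epsilon$, which is costly for small $\epsilon$. At $\epsilon=n_0^{-1/2}$, that replacement raises the threshold by a factor $n_0^{1/4}$, whereas Algorithm 1 loses only logarithms.

**Remark 1.** The sources need not find the support exactly. Suppose that $\beta$ has $s_0\le n_0/2$ nonzero entries, each at least $2a$ in absolute value. Suppose also that a private source estimator satisfies $\|\tilde\beta-\beta\|_2=o_p(a\sqrt{s_0})$, and take $b_j=\tilde\beta_j\mathbb I(|\tilde\beta_j|\ge a)$. Each index in $S\triangle\mathcal J_1$ contributes at least $a^2$ to the squared error. Hence $|S\triangle\mathcal J_1|=o_p(s_0)$, and likewise $\int(1-x)^2d\pi=o_p(1)$. Theorem 1 with $k=1$ and small $\eta$ then gives power at least $1-\eta-o(1)$. The dimension $p$ matters only through the accuracy of the sources and the pilots.

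### 3.2 Lower Bound

The next result shows that $q/\Lambda_k(\pi)$ cannot be exceeded before the signal reaches the next threshold. It allows the procedure to know $f$, $g$ and $\Theta$ and to use the raw source data.

**Theorem 2.** Let Assumption 1 hold with $k\ge0$, and let $a\ll a_{k+1}(\epsilon)$. Let $\pi$ be the image of $\mathrm N(0,1)$ under a fixed bounded Lipschitz function. In the Gaussian submodel, take $b=a\mathbf 1_S$, let $\beta_j=0$ outside $S$, and draw $\beta_j/a$, $j\in S$, independently from $\pi$. Then every honest $(\epsilon,\delta)$-STDP procedure satisfies, for each $\kappa>0$,

$$\limsup\ \mathbb P_\pi(|\hat{\mathcal J}|\ge\kappa s)\le q/\Lambda_k(\pi).$$

The proof uses honesty only at $s$-sparse coefficient vectors. A sparsity assumption on the target would therefore not change the answer.

### 3.3 Minimax Power and Comparison with e-BH

Put $\Pi_0=q$ for both classes. For $k\ge1$, put

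$$\Pi_k(\mathcal T_2)=\min\{1,q/\rho^2\},\qquad \Pi_k(\mathcal T_\infty)=\min\{1,q\,T_k(1/\rho)^2\}.$$

The value $\Pi_0$ is attained by ignoring the target and releasing $S$ with probability $q$.

**Theorem 3.** Let Assumption 1 hold, let $f$ and $\Theta$ be known, and let $\mathcal T$ be $\mathcal T_2$ or $\mathcal T_\infty$.

(i) If $k\ge1$ and $a\gg a_k(\epsilon/\lambda^{2k})$, then Algorithm 1, with $\eta\to0$ sufficiently slowly, is honest and satisfies $\liminf\inf_{\mathcal T}\mathrm{Power}\ge\Pi_k(\mathcal T)$.

(ii) If $k\ge0$ and $a\ll a_{k+1}(\epsilon)$, then every honest $(\epsilon,\delta)$-STDP procedure satisfies $\limsup\inf_{\mathcal T}\mathrm{Power}\le\Pi_k(\mathcal T)$.

For unknown $f$ and $\Theta$, part (ii) remains true, and part (i) holds over any subclass satisfying Assumption 2.

Since $T_k(y)=\cosh(k\operatorname{arccosh}y)$ for $y\ge1$, the threshold for full power follows at once.

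**Corollary 2.** *In the setting of Theorem 3, let $k^*=\lceil\operatorname{arccosh}(q^{-1/2})/\operatorname{arccosh}(1/\rho)\rceil$. An honest STDP procedure with power tending to one on $\mathcal T_\infty$ exists if $a\gg a_{k^*}(\epsilon/\lambda^{2k^*})$, and does not exist if $a\ll a_{k^*}(\epsilon)$. The same holds on $\mathcal T_2$, with $k^*=1$, when $h\le a\sqrt{qs}$.*

There are three privacy regimes.

- If $\epsilon\ge\lambda^{2k^*}n_0^{-1/2}$, the threshold is $n_0^{-1/2}s^{-1/(4k^*)}$, with no logarithmic gap.
- If $(sn_0)^{-1/2}\ll\epsilon\ll n_0^{-1/2}$, the threshold grows only like $\epsilon^{-1/(2k^*)}$, up to logarithms.
- If $\epsilon\ll(sn_0)^{-1/2}$, all steps merge. Up to logarithms, the power on $\mathcal T_\infty$ jumps from $q$ to one at $1/(\sqrt s\,n_0\epsilon)$, for every $\rho$.

Testing the candidates separately cannot reach these thresholds. Call a procedure *coordinatewise* if there are numbers $\alpha_j$, with $\sum_{j\in S}\alpha_j\le qs$, such that $\mathbb P(j\in\hat{\mathcal J})\le\alpha_j$ whenever $\beta_j=0$.

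The e-BH procedure on at most $s$ candidates is of this kind, even with weights chosen by the sources. Indeed, suppose that $\mathbb Ee_j\le w_j$ under the $j$th null and that $\sum_jw_j\le p$. A rejection requires $e_j\ge p/(qs)$, so Markov's inequality gives $\alpha_j=qsw_j/p$.

**Proposition 1.** In the Gaussian submodel with $\beta=b=a\mathbf 1_S$, every coordinatewise $(\epsilon,\delta)$-STDP procedure with $\delta\le\epsilon\le1$ has

$$\mathrm{Power}\le q+\tfrac32\,a\min\{\sqrt{n_0},\,n_0\epsilon\}.$$

Such procedures need $a\gtrsim n_0^{-1/2}+(n_0\epsilon)^{-1}$ even when the sources are perfect. This exceeds $a_k(\epsilon)$ by a factor of order at least $s^{1/(4k)}$, and by $\sqrt s$ in the third regime.

**Remark 2.** The gain is possible because the FDR is a property of the list. It gives no guarantee for a particular member (Finner and Roters, 2001). The intermediate values $\Pi_k$ also involve randomizing between a long list and an empty one, as optimal FDR procedures are known to do (Heller and Rosset, 2021; Nie and Wu, 2023).

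Full power does not depend on this averaging. Replace $\phi_J$ by $\mathbb I\{\hat\Lambda(J)+\eta\le q\}$. By (S.4) and (S.7) below, the false discovery proportion then exceeds $q$ with probability at most $\eta+o(1)$. If $qT_k(1/\rho)^2>1$ and $\eta$ is small, the power on $\mathcal T_\infty$ is still at least $1-\eta-o(1)$.

## 4. Numerical Illustration

Table 1 evaluates the limits in Theorem 3 and Corollary 2. These are values of the formulas, not simulation results.

| $\rho$ | $\Pi_0$ | $\Pi_1$ | $\Pi_2$ | $\Pi_3$ | $\Pi_4$ | Threshold for $\sqrt{n_0}\,a$ when $s_\epsilon\ge1$ |
|---|---|---|---|---|---|---|
| 0.3 | 0.1 | 1 | 1 | 1 | 1 | $s_\epsilon^{-1/4}$ |
| 0.5 | 0.1 | 0.400 | 1 | 1 | 1 | $s_\epsilon^{-1/8}$ |
| 0.8 | 0.1 | 0.156 | 0.452 | 1 | 1 | $s_\epsilon^{-1/12}$ |
| 0.9 | 0.1 | 0.123 | 0.216 | 0.464 | 1 | $s_\epsilon^{-1/16}$ |

Table 1: Limiting minimax power on $\mathcal T_\infty$ at $q=0.1$.

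## 5. Discussion

Untrusted sources lower the signal strength needed for FDR-controlled discovery by a power of the number of discoveries. Privacy reduces this gain by shortening the effective list.

Several points remain open. For $\epsilon$ near or below $n_0^{-1/2}$, our bounds differ by a polylogarithmic factor. Our rate-optimal procedure for $\epsilon\to0$ is not efficient. We have not determined the power at the transition points $a\asymp a_k(\epsilon)$, or treated $s>n_0$. Finally, when $f$ and $\Theta$ are too hard to estimate for Assumption 2 to hold, the nuisance error may enter the threshold.

## Supplementary Materials

We use the inequalities of Bernstein, Pinsker and McDiarmid, Gaussian concentration, and the variational formula for relative entropy; see Boucheron et al. (2013).

In Sections S1 and S2, $\eta$ is fixed. By Assumption 1, we may take $n_0$ so large that $t\le n/2$ and $\lambda^{4k}t\le n$. Then $M\le t$. Since $M\le s$, every group has between $s/(2M)$ and $2s/M$ elements.

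### S1. Stability under Trimming

The main step shows that no trimming can disturb more than a small fraction of the groups. Put $\omega=t/\sqrt{nM}$.

**Lemma 1.** Let $1\le r\le2k$. Let $r$ folds carry independent, identically distributed, centered vectors $\zeta_i\in\mathbb R^S$, with $\mathbb E\exp|v^\top\zeta_i|\le2$ for all unit vectors $v$. Let $w\in\mathbb R^S$ be fixed, with $\|w_{S_\gamma}\|_2\le1$ for every $\gamma$. Define

$$V^{(u)}=\frac1{\sqrt n}\sum_{i\in J_u}\zeta_i,\qquad F_\gamma(J)=\sum_{j\in S_\gamma}w_j\prod_{u=1}^rV_j^{(u)} .$$

There is an event $\mathcal E$ of probability at least $1-C/n_0$ such that

$$\mathbb E\Big[\mathbb I(\mathcal E)\max_J\frac1M\sum_{\gamma=1}^M|F_\gamma(J)|^{1/r}\Big]\le C(1+\lambda^{2k}\omega).$$

*Proof.* Write $V^{(u)}=Z^{(u)}-\Delta^{(u)}$. Here $Z^{(u)}$ is $n^{-1/2}$ times the sum over the whole fold, and $\Delta^{(u)}$ is $n^{-1/2}$ times the sum over the $t$ removed observations. By Bernstein's inequality and $s\le n_0$, with probability at least $1-C/n_0$,

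$$\max_u\|Z^{(u)}\|_\infty\le C\lambda. \tag{S.1}$$

For a fixed set $I$ of $t$ observations and a unit vector $v$, we have $\mathbb P(v^\top\sum_{i\in I}\zeta_i>y)\le2^te^{-y}$. A fold has at most $n^t$ such sets. The unit sphere of a subspace $E$ of dimension at most $t$ has a $1/2$-net with at most $5^t$ points. Taking $y=Ct\lambda$ gives, for each fixed $E$,

$$\mathbb P\Big(\max_J\|\operatorname{Proj}_E\Delta^{(u)}\|_2>C\lambda t/\sqrt n\Big)\le n_0^{-2t}. \tag{S.2}$$

Apply (S.2) to the coordinate subspaces of dimension $\min\{s,t\}$, of which there are at most $n_0^t$. With probability at least $1-C/n_0$, for all $J$ and $u$, the $\min\{s,t\}$ largest entries of $\Delta^{(u)}$ have $\ell_2$ norm at most $C\lambda t/\sqrt n$. Every other entry is then at most $C\lambda\sqrt{t/n}$ in absolute value. Bounding the two parts separately gives

$$\frac1M\sum_\gamma\|\Delta^{(u)}_{S_\gamma}\|_4\le\frac{C\lambda t}{\sqrt{nM}}+C\lambda\Big(\frac{st^2}{Mn^2}\Big)^{1/4}\le C\lambda(\omega+\omega^{1/2}), \tag{S.3}$$

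where we used the Cauchy–Schwarz inequality and $s\le Cn$.

Expand $F_\gamma(J)$ into $2^r$ terms, according to which factors are $Z$ and which are $\Delta$. Since $y\mapsto y^{1/r}$ is subadditive, each term can be treated separately.

*No factor $\Delta$.* This term does not depend on $J$. Its second moment is $w_{S_\gamma}^\top\Gamma^{\circ r}w_{S_\gamma}$, where $\Gamma\preceq2\mathbf I$ is the covariance matrix of $\zeta_i$ on $S_\gamma$. The entrywise power $\Gamma^{\circ r}$ is a principal submatrix of $\Gamma^{\otimes r}$. The second moment is therefore at most $2^r$, and this term contributes at most $C$.

*One factor $\Delta^{(u)}$.* Up to sign, the term is $v_\gamma^\top\Delta^{(u)}$, where $v_\gamma$ is supported on $S_\gamma$ and has entries $w_j\prod_{u'\ne u}Z_j^{(u')}$. The vectors $v_\gamma$ are orthogonal, do not depend on $J$, and are independent of fold $u$. On (S.1), their norms are at most $(C\lambda)^{r-1}$.

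Condition on the other folds and apply (S.2) to the span of these vectors, whose dimension is at most $M\le t$. Outside a further event of probability $C/n_0$,

$$\max_J\frac1M\sum_\gamma(v_\gamma^\top\Delta^{(u)})^2\le C\lambda^{2r}\omega^2 .$$

By Jensen's inequality, this term contributes at most $C\lambda\omega^{1/r}$.

*A number $r'\ge2$ of factors $\Delta$.* By Hölder's inequality, the $\ell_2$ norm of an entrywise product of $r'$ vectors is at most the product of their $\ell_{2r'}$ norms. It is thus at most the product of their $\ell_4$ norms. On (S.1), the term is bounded by

$$(C\lambda)^{r-r'}\Big(\sum_u\|\Delta_{S_\gamma}^{(u)}\|_4\Big)^{r'}.$$

By Jensen's inequality and (S.3), it contributes at most $C\lambda(\omega+\omega^{1/2})^{r'/r}$. Since $2\le r'\le r$, this is at most $C\lambda(\omega^{1/r}+\omega)$.

Let $\mathcal E$ be the intersection of the events used. The lemma follows because $\lambda\omega^{1/r}\le(\lambda^{2k}\omega)^{1/r}\le1+\lambda^{2k}\omega$ and $\lambda\omega\le\lambda^{2k}\omega$. ∎

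### S2. Proofs of Theorem 1 and Corollary 1

**Step 1: privacy.** We claim that

$$\min_J\phi_J(\xi)\le\phi^*(\xi)\le\max_J\phi_J(\xi). \tag{S.4}$$

The left inequality follows by taking $\xi'=\xi$. For the right inequality, suppose first that $d_H(\xi,\xi')\le t$. Some trimming $J$ removes every observation at which the arrays differ, and for it $\phi_J(\xi')=\phi_J(\xi)$. If instead $d_H(\xi,\xi')>t$, the expression inside the supremum is negative. This proves (S.4), and hence $\phi^*\in[0,1]$.

By the triangle inequality, changing one score changes $\phi^*$ by at most $1/t\le\eta\epsilon$. Both outputs have probability at least $\eta$, so their probabilities change by a factor of at most $1+\epsilon$.

A source observation enters only through the private report, and a pilot observation enters only through the private pilots. In those cases the claim follows by post-processing. This proves (i).

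**Step 2: accuracy of the moments.** Condition on pilots satisfying Assumption 2, with $\upsilon\le1$. Put $\zeta_i=(\xi_i-\theta)_S/L$ and $x_j'=\theta_j/b_j$. Then $|x'_j-x_j|\le\upsilon$, and

$$\frac{\bar\xi_j^{(u)}}{b_j}=x_j'+\frac{L\sqrt n}{(n-t)b_j}V_j^{(u)} .$$

Fix a group, and let $\sigma$ be its size. Let $m_l$ and $A_l$ be the averages of $x_j^l$ and of $y_j=(1+|x_j|)^l$ over the group. Expand the product in $\hat m_l$. The term with no factor $V$ differs from $m_l$ by at most $l\upsilon A_l$. Every other term has the form

$$\sum_{j\in S_\gamma}\tilde w_j\prod_{u\in U}V_j^{(u)},\qquad |\tilde w_j|\le\frac{y_j^{1-r/l}}{\sigma}\Big(\frac{2L}{\sqrt n\,a}\Big)^r,$$

where $U\subset[l]$ and $r=|U|\ge1$. The weights are deterministic and do not depend on $J$. Since $y_j\ge1$ and $\sum_jy_j=\sigma A_l$,

$$\sum_jy_j^{2-2r/l}\le\big(\max_jy_j\big)^{1-r/l}\sum_jy_j\le(\sigma A_l)^{2-r/l}.$$

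Using $l\le2k$, $A_l\ge1$ and $\sigma\ge s/(2M)$, we obtain

$$\|\tilde w_{S_\gamma}\|_2\le A_l\vartheta^r,\qquad\text{where }\ \vartheta=\frac{C(M/s)^{1/(4k)}}{\sqrt{n_0}\,a}.$$

After normalizing the weights within each group, the term is at most $A_l\{\vartheta|F_\gamma(J)|^{1/r}\}^r$ in absolute value, with $F_\gamma$ as in Lemma 1.

We next check that

$$\vartheta\,(1+\lambda^{2k}\omega)\to0. \tag{S.5}$$

Let $\tilde\epsilon=\epsilon/\lambda^{2k}$, so that $\lceil\lambda^{4k}t^2/n\rceil\le Cs/s_{\tilde\epsilon}$. If $M=\lceil\lambda^{4k}t^2/n\rceil$, then $\lambda^{2k}\omega\le1$ and $M/s\le C/s_{\tilde\epsilon}$. Otherwise $M=s$ and $1<\lambda^{2k}\omega\le Cs_{\tilde\epsilon}^{-1/2}$. In both cases, the left side of (S.5) is at most $Ca_k(\tilde\epsilon)/a$, which tends to zero.

Fix $\eta'\in(0,1)$. Call a group *good* for $J$ if $\vartheta|F_\gamma(J)|^{1/r}\le\eta'$ for each of the finitely many pairs $(l,U)$. Lemma 1, (S.5) and Markov's inequality show that, with probability $1-o(1)$, every trimming has at most $\eta M/2$ groups that are not good. These groups contain at most $\eta s$ coordinates. The error probability is uniform in $b$ and $P$. In a good group,

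$$|\hat m_l-m_l|\le(4^k\eta'+2k\upsilon)A_l,\qquad 0\le l\le2k. \tag{S.6}$$

**Step 3: from moments to the null proportion.** For a good group, let $H=(m_{u+u'})$, $\hat H=(\hat m_{u+u'})$ and $D=\operatorname{diag}(1+m_{2u})$. The Cauchy–Schwarz inequality gives

$$A_{u+u'}\le(A_{2u}A_{2u'})^{1/2}\le4^k(D_{uu}D_{u'u'})^{1/2}.$$

Choose $\eta'$ small in terms of $\eta$ and $k$. For large $n_0$, (S.6) then implies $\|D^{-1/2}(\hat H-H)D^{-1/2}\|\le\eta/3$. In particular, $\operatorname{diag}(1+\hat m_{2u})$ lies between $2D/3$ and $4D/3$. Hence

$$H+\eta D/3\preceq G\preceq H+2\eta D .$$

Thus $G$ is positive definite, and $1/(G^{-1})_{00}=\min\{c^\top Gc:c_0=1\}$. Let $\pi_\gamma$ be the empirical distribution of the $x_j$ in the group. Since $c^\top Hc=\int Q^2d\pi_\gamma$, we get

$$\pi_\gamma(\{0\})\le\hat\Lambda_\gamma\le\Lambda_{k,\eta}(\pi_\gamma).$$

The functional $\Lambda_{k,\eta}$ is nonnegative, and it is concave because it is an infimum of linear functionals. In the remaining groups, $\hat\Lambda_\gamma\in[0,1]$. Averaging over the groups shows that, with probability $1-o(1)$,

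$$\pi(\{0\})-\eta\le\hat\Lambda(J)\le\Lambda_{k,\eta}(\pi)+\eta\qquad\text{for all }J. \tag{S.7}$$

**Step 4: conclusion.** On the event (S.7), inequality (S.4) gives

$$\pi(\{0\})\,\phi^*\le q,\qquad \phi^*\ge\min\Big\{1,\frac q{\Lambda_{k,\eta}(\pi)+2\eta}\Big\}.$$

The release probability differs from $\phi^*$ by at most $\eta$, and $\mathrm{FDR}=\pi(\{0\})\,\mathbb P(\hat{\mathcal J}=S)$. This proves (ii). ∎

*Proof of Corollary 1.* One target observation affects one block, including its pilots. It therefore changes $\phi^*$ by at most $1/t$, and privacy follows as in Step 1. The number of blocks is fixed. Within each block, Steps 2 and 3 apply with $M=1$ and $\Delta^{(u)}=0$, so only the first case in the proof of Lemma 1 is needed. The bounds of Step 4 hold for each block, and hence for their average. ∎

### S3. Proof of Theorem 2

We begin with two classical facts and include their proofs. The first is the extremal property of the Christoffel function (Akhiezer, 1965). The second is a standard moment-matching bound; see Wu and Yang (2020).

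**Lemma 2.** If $\pi$ has compact support and $0<\tau<\Lambda_k(\pi)$, there is a compactly supported probability measure $\nu$ with $\nu(\{0\})\ge\tau$ whose moments agree with those of $\pi$ up to order $2k+1$.

*Proof.* Suppose that $\pi$ has at most $k$ support points. A polynomial vanishing at the nonzero ones shows that $\Lambda_k(\pi)=\pi(\{0\})$, and we take $\nu=\pi$.

Otherwise, put $\mathcal L(Q)=\int Q\,d\pi-\tau Q(0)$. For nonzero $Q$ of degree at most $k$,

$$\mathcal L(Q^2)\ge\{1-\tau/\Lambda_k(\pi)\}\int Q^2d\pi>0 .$$

So $\langle Q,Q'\rangle=\mathcal L(QQ')$ is an inner product on these polynomials. Define a self-adjoint operator $A$ by $\langle AQ,Q'\rangle=\mathcal L(xQQ')$. Then $A^u1=x^u$ for $u\le k$, and consequently $\langle1,A^l1\rangle=\mathcal L(x^l)$ for $l\le2k+1$. Let $\nu$ be the spectral measure of $A$ at the vector $1$, plus an atom of mass $\tau$ at zero. ∎

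**Lemma 3.** Let $\pi$ and $\nu$ be supported on $[-B,B]$, with equal moments up to order $2k+1$. Let $\pi_y$ and $\nu_y$ be the laws of $yx+\mathrm N(0,1)$ when $x\sim\pi$ and $x\sim\nu$. Then $\mathrm{KL}(\nu_y\|\pi_y)\le Cy^{4k+4}$ for all $y>0$.

*Proof.* For $y>1$, convexity gives $\mathrm{KL}\le2B^2y^2$, which suffices. For $y\le1$, translate both measures to have mean zero, so that $|x|\le2B$. By Jensen's inequality, the density of $\pi_y$ relative to $\mathrm N(0,1)$ is at least $e^{-2B^2}$. Expanding both relative densities in Hermite polynomials gives

$$\mathrm{KL}(\nu_y\|\pi_y)\le\chi^2(\nu_y\|\pi_y)\le e^{2B^2}\sum_{l\ge2k+2}\frac{y^{2l}\{2(2B)^l\}^2}{l!}\le Cy^{4k+4}.\qquad∎$$

We now prove the theorem. The law of the sources is the same for every $\beta$, so the source data can be absorbed into the randomness of the procedure. Define

$$\Phi(\mathcal D_0)=\mathbb P(|\hat{\mathcal J}|\ge\kappa s\mid\mathcal D_0),\qquad\psi(\beta)=\mathbb E_\beta\Phi,\qquad\mu=\sqrt{n_0}\,a .$$

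By STDP, changing one observation changes $\Phi$ by at most $e^\epsilon-1+\delta\le3\epsilon$. By Pinsker's inequality, the laws of one observation under $\beta$ and $\beta'$ are within $\|\beta-\beta'\|_2/2$ in total variation. Coupling the observations one by one, as in Acharya et al. (2018), gives

$$|\psi(\beta)-\psi(\beta')|\le\tfrac32n_0\epsilon\|\beta-\beta'\|_2 . \tag{S.8}$$

Passing to subsequences, it is enough to treat two cases.

**Case 1: $s_\epsilon\le1$.** Here $a_{k+1}(\epsilon)\le2/(\sqrt s\,n_0\epsilon)$. Thus $n_0\epsilon\|\beta\|_2\to0$ uniformly on the support of the prior. At $\beta=0$ every rejection is false, so honesty gives $\psi(0)\le q+o(1)$. The claim follows from (S.8) and $\Lambda_k(\pi)\le1$.

**Case 2: $s_\epsilon>1$.** Here $s_\epsilon\mu^{4k+4}\to0$, and in particular $\mu\to0$. We may assume that $\Lambda_k(\pi)>0$. Fix $0<\tau<\Lambda_k(\pi)$ and take $\nu$ from Lemma 2. Let $[-B,B]$ contain both supports. Write $\mathbb P_\pi$ and $\mathbb P_\nu$ for the laws of $\mathcal D_0$ under the two product priors. Under either prior, $\|\beta\|_2\le B\mu\to0$, so honesty applies.

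*(a) Relative entropy.* Let $\mathbf X$ be the $n_0\times s$ design matrix of the coordinates in $S$. Put $x=\beta_S/a$ and $y=a\|\mathbf X\|$. Given the design, let $Z=yx+\mathrm N(0,\mathbf I_s)$. The response vector can be generated as

$$\frac{\mathbf XZ}{\|\mathbf X\|}+\mathrm N\Big(0,\ \mathbf I-\frac{\mathbf X\mathbf X^\top}{\|\mathbf X\|^2}\Big),$$

with noise independent of $(x,Z)$ given the design. Since $s\le n_0$, the Gaussian matrix satisfies $\mathbb E\|\mathbf X\|^r\le Cn_0^{r/2}$ for each fixed $r$. Data processing and Lemma 3 give

$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_\pi)\le Cs\,\mathbb Ey^{4k+4}\le Cs\mu^{4k+4}. \tag{S.9}$$

*(b) The effect of privacy.* Given $\beta$, McDiarmid's bound shows that, for all real $z$,

$$\log\mathbb E_\beta e^{z\{\Phi-\psi(\beta)\}}\le Cz^2n_0\epsilon^2 .$$

Under the prior $\pi$, the vector $\beta$ is a $Ca$-Lipschitz function of a standard Gaussian vector. By (S.8), $\psi(\beta)$ is a $Cn_0\epsilon a$-Lipschitz function of that vector. Gaussian concentration and the previous display give

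$$\log\mathbb E_\pi e^{z(\Phi-\mathbb E_\pi\Phi)}\le Cz^2n_0\epsilon^2(1+\mu^2)\le Cz^2n_0\epsilon^2 .$$

We turn this into a comparison of means, as in Bobkov and Götze (1999). The variational formula yields

$$z(\mathbb E_\nu\Phi-\mathbb E_\pi\Phi)\le\mathrm{KL}(\mathbb P_\nu\|\mathbb P_\pi)+Cz^2n_0\epsilon^2 .$$

Optimizing over $z$ bounds the squared difference of the means by $Cn_0\epsilon^2\,\mathrm{KL}$. Pinsker's inequality also bounds it by $\mathrm{KL}/2$. Together with (S.9),

$$(\mathbb E_\nu\Phi-\mathbb E_\pi\Phi)^2\le Cs_\epsilon\mu^{4k+4}\to0. \tag{S.10}$$

*(c) The FDR under $\nu$.* Let $p_j$ be the posterior probability that $\beta_j=0$, given the design and $Z$. Given these variables, $\hat{\mathcal J}$ is independent of $\beta$. For $j\notin S$, $p_j=1$. For $j\in S$, Bayes' formula gives

$$\mathbb E_\nu|p_j-\nu(\{0\})|=2\nu(\{0\})\,\mathbb E\,\mathrm{TV}\{\mathrm N(0,1),\nu_y\}\le B\,\mathbb Ey\le C\mu .$$

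Averaging the FDR over the prior therefore gives

$$q+o(1)\ge\mathbb E_\nu\Big[\frac{\mathbb I(|\hat{\mathcal J}|\ge\kappa s)}{|\hat{\mathcal J}|\vee1}\sum_{j\in\hat{\mathcal J}}p_j\Big]\ge\tau\,\mathbb E_\nu\Phi-\frac{C\mu}\kappa .$$

By (S.10), $\limsup\mathbb E_\pi\Phi\le q/\tau$. Letting $\tau$ increase to $\Lambda_k(\pi)$ completes the proof. ∎

### S4. Proof of Theorem 3

**Part (i).** In both classes $\emptyset\ne\mathcal J_1\subset S$, so the power of Algorithm 1 is $\mathbb P(\hat{\mathcal J}=S)$.

On $\mathcal T_2$, take $Q(x)=1-x$. Then $\int Q^2d\pi\le\rho^2$ and $\int x^2d\pi\le4$, so $\Lambda_{k,\eta}(\pi)\le\rho^2+14\eta$.

On $\mathcal T_\infty$, the measure $\pi$ is supported on $[1-\rho,1+\rho]$. Taking $Q(x)=T_k\{(1-x)/\rho\}/T_k(1/\rho)$ gives $\Lambda_{k,\eta}(\pi)\le T_k(1/\rho)^{-2}+C\eta$.

For each fixed $\eta$, the error terms in Theorem 1 are uniform and do not involve $\rho$. A diagonal argument gives a sequence $\eta\to0$ along which they still vanish. This proves (i).

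**Part (ii).** In both classes $|\mathcal J_1|\ge(1-\rho^2)s$, and hence

$$\mathrm{Power}\le\mathbb P(|\hat{\mathcal J}|\ge\kappa s)+\frac{\kappa}{1-\rho^2}.$$

Suppose that the prior in Theorem 2 gives probability $1-o(1)$ to $\mathcal T$. Letting $\kappa\to0$ then yields $\limsup\inf_{\mathcal T}\mathrm{Power}\le q/\Lambda_k(\pi)$. It remains to choose $\pi$.

For $k=0$, take the point mass at one, for which $\Lambda_0=1$.

For $\mathcal T_2$ and $k\ge1$, fix $0<\tau<\rho^2$. A steep ramp from $0$ to $1$ maps $\mathrm N(0,1)$ to a law $\pi$ with $\pi(\{0\})=\tau$ and $\int(1-x)^2d\pi<\rho^2$. By the law of large numbers, the prior concentrates on $\mathcal T_2$. Also $\Lambda_k(\pi)\ge\tau$, and we let $\tau\to\rho^2$.

For $\mathcal T_\infty$ and $k\ge1$, we use the extrapolation design of Hoel and Levine (1964). Let $z_i=1-\rho\cos(i\varpi/k)$ for $0\le i\le k$, where $\varpi=\arccos(-1)$. Let $Q_i$ be the Lagrange polynomials for these nodes. The nodes are positive and increasing, so $Q_i(0)$ has sign $(-1)^i$. Since $T_k\{(1-z_i)/\rho\}=(-1)^i$, interpolation gives

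$$\sum_{i=0}^k|Q_i(0)|=T_k(1/\rho).$$

Let $\pi^*$ put mass $|Q_i(0)|/T_k(1/\rho)$ at $z_i$. If $\deg Q\le k$ and $Q(0)=1$, then

$$1=\sum_iQ_i(0)Q(z_i)\le T_k(1/\rho)\Big(\int Q^2d\pi^*\Big)^{1/2}.$$

Thus $\Lambda_k(\pi^*)\ge T_k(1/\rho)^{-2}$.

The law $\pi^*$ is the image of $\mathrm N(0,1)$ under a step function. Replacing the jumps by steep ramps gives laws on $[1-\rho,1+\rho]$ that are allowed in Theorem 2 and whose moments converge to those of $\pi^*$. Since $\pi^*$ has $k+1$ atoms, its moment matrix $H$ is invertible. So $\Lambda_k=1/(H^{-1})_{00}$ is continuous along this approximation, which completes the proof. ∎

### S5. Proof of Proposition 1

Fix $j\in S$, and let $\beta'$ be $b$ with its $j$th entry set to zero. Then $\mathbb P_{\beta'}(j\in\hat{\mathcal J})\le\alpha_j$. By Pinsker's inequality, moving from $\beta'$ to $b$ changes this probability by at most $\sqrt{n_0}\,a/2$. By the argument for (S.8), the change is also at most $3n_0\epsilon a/2$. Averaging over $j\in S$ proves the claim. ∎

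## References

Acharya, J., Z. Sun, and H. Zhang (2018). Differentially private testing of identity and closeness of discrete distributions. In *Advances in Neural Information Processing Systems*, Volume 31.

Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd.

Bobkov, S. G. and F. Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis 163*, 1–28.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Brennan, J., R. K. Vinayak, and K. Jamieson (2020). Estimating the number and effect sizes of non-null hypotheses. In *International Conference on Machine Learning*. arXiv:2002.07297.

Cai, Z., S. Li, X. Xia, and L. Zhang (2026). Differentially private estimation and inference in high-dimensional regression with FDR control. *Journal of Machine Learning Research 27*, 1–54.

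Canonne, C. L., G. Kamath, A. McMillan, J. Ullman, and L. Zakynthinou (2020). Private identity testing for high-dimensional distributions. In *Advances in Neural Information Processing Systems*, Volume 33.

Csillag, D. and D. Mesquita (2025). Differentially private e-values. arXiv:2510.18654.

Dwork, C., W. Su, and L. Zhang (2021). Differentially private false discovery rate control. *Journal of Privacy and Confidentiality 11*(2).

Engle, R. F., C. W. Granger, J. Rice, and A. Weiss (1986). Semiparametric estimates of the relation between weather and electricity sales. *Journal of the American Statistical Association 81*, 310–320.

Finner, H. and M. Roters (2001). On the false discovery rate and expected type I errors. *Biometrical Journal 43*, 985–1005.

Goldwasser, S., G. N. Rothblum, J. Shafer, and A. Yehudayoff (2021). Interactive proofs for verifying machine learning. In *Innovations in Theoretical Computer Science*.

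Gu, J. and T. T. Cai (2026). Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867.

Heller, R. and S. Rosset (2021). Optimal control of false discovery criteria in the two-group model. *Journal of the Royal Statistical Society Series B 83*, 133–155.

Hoel, P. G. and A. Levine (1964). Optimal spacing and weighting in polynomial prediction. *The Annals of Mathematical Statistics 35*, 1553–1560.

Kasiviswanathan, S. P., K. Nissim, S. Raskhodnikova, and A. Smith (2013). Analyzing graphs with node differential privacy. In *Theory of Cryptography Conference*.

Kuang, Q., B. Gang, and Y. Xia (2026). Gaussian differentially private e-values: Construction, threshold calibration, and multiple testing. arXiv:2605.29388.

Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B 84*, 149–173.

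Li, S., T. T. Cai, and H. Li (2023). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *Journal of the American Statistical Association 118*, 2171–2183.

Meng, X. and Y. Li (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.

Narayanan, S. (2022). Private high-dimensional hypothesis testing. In *Conference on Learning Theory*.

Nie, Y. and Y. Wu (2023). Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Nissim, K., S. Raskhodnikova, and A. Smith (2007). Smooth sensitivity and sampling in private data analysis. In *ACM Symposium on Theory of Computing*.

STAIR (2026). STAIR: Multiple testing via screening, transferring, and aggregating inverse regression estimators. arXiv:2612.24739.

Tian, Y. and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association 118*, 2684–2697.

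Wang, R. and A. Ramdas (2022). False discovery rate control with e-values. *Journal of the Royal Statistical Society Series B 84*, 822–852.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics 48*, 1981–2007.

Zhu, Y., Z. Yu, and G. Cheng (2019). High dimensional inference in partially linear models. In *International Conference on Artificial Intelligence and Statistics*, pp. 2760–2769.

Zhu, Z., Y. Yan, H. Lian, and R. Zhang (2026). Knowledge transfer for sparse partial linear models with privacy guarantee: Estimation, inference and multiple testing. *Statistica Sinica*, in press. doi:10.5705/ss.202025.0202.
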